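\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{A short proof that $\lfloor a\rfloor+1$ bins suffice\\
for moment stability of a linear system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that receives one of $M$ symbols per time step must stabilize the scalar system $X_{n+1}=aX_n+Z_n-U_n$ with gain $a\ge1$. Kostina, Peres, Ranade and Sellke proved that if the initial state and the noises are independent with bounded $\alpha$-th moments, then $M=\lfloor a\rfloor+1$ suffices to keep the $\beta$-th moment of the state bounded, for any given $0<\beta<\alpha$. We derive this theorem from three elementary deterministic inequalities for the standard zooming quantizer. The proof uses no stopping times, tail estimates or independence. It also gives achievability with a constant delay, with a known and sufficiently dense transmission schedule, and for stabilizable vector systems. When the noises and the initial state are independent and the latter has a density, we obtain the matching scalar converse from Plancherel's identity. For integer $a$, the converse needs a nondegeneracy condition on the noise and is false without one.
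\end{abstract}

\begin{IEEEkeywords}
Data rate theorem, adaptive quantization, moment stability.
\end{IEEEkeywords}

\section{Introduction}

This paper concerns how coarsely the state of an unstable linear system can be quantized if a controller is to keep its moments bounded. The state obeys
\begin{equation}
X_{n+1}=aX_n+Z_n-U_n,\qquad n\ge1, \label{eq:system}
\end{equation}
with gain $a\ge1$, noise $Z_n$ and control $U_n$. An \emph{$M$-bin causal quantizer-controller} consists of measurable maps $\mathsf f_n,\mathsf g_n$ that produce a symbol and a control at each time:
\begin{equation}
S_n=\mathsf f_n(X_1,\dots,X_n)\in[M]\triangleq\{1,\dots,M\},\qquad
U_n=\mathsf g_n(S_1,\dots,S_n). \label{eq:causal}
\end{equation}
It achieves \emph{$\beta$-moment stability} if $\limsup_n\E|X_n|^\beta<\infty$. Let $M^\star_\beta$ be the least $M$ for which this is possible, or $\infty$ if there is none.

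Our purpose is to give a short proof of the main theorem of Kostina, Peres, Ranade and Sellke \cite[Th.~1]{KPRS}. They assume that $X_1,Z_1,Z_2,\dots$ are independent, which we will not need.

\begin{thm}[achievability]\label{thm:ach}
Let $0<\beta<\alpha$. Suppose that $\E|X_1|^\alpha<\infty$ and $\sup_n\E|Z_n|^\alpha<\infty$, the joint law being otherwise arbitrary. Then
\[
M^\star_\beta\le\lfloor a\rfloor+1.
\]
\end{thm}

We also prove a matching lower bound. Let $Z_n'$ be an independent copy of $Z_n$, and put
\[
\Delta_n\triangleq Z_n-Z_n',\qquad \sigma_n^2\triangleq\E\min\{1,\Delta_n^2\}.
\]

\begin{thm}[converse]\label{thm:con}
Let $X_1,Z_1,Z_2,\dots$ be independent, and let $X_1$ have a density. If $a$ is an integer, assume also that $\sum_n\sigma_n^2=\infty$, as holds for any nonconstant i.i.d.\ noise. Then for every $\beta>0$,
\[
M^\star_\beta\ge\lfloor a\rfloor+1.
\]
\end{thm}

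For bounded noise, achievability goes back to Baillieul \cite{Bai} and Wong and Brockett \cite{WB}. Unbounded noise calls for a quantizer whose range adapts, or zooms \cite{BL}. We know of three earlier approaches to moment bounds at the minimum rate.
\begin{itemize}
\item Nair and Evans \cite{NE} treat $\beta=2$ and $\alpha=2+\epsilon$. They design a nonuniform quantizer and prove an error estimate for it in terms of the functional $\E[L^2+|X|^{2+\epsilon}L^{-\epsilon}]$, where $L$ is the scale of the quantizer. See also \cite{MFDN}.
\item Y\"uksel \cite{Yuk} uses a uniform quantizer with one overflow symbol; see \cite{YM,JY} for higher moments and vector systems under Gaussian noise. This approach bounds the tail of the time needed to recapture the state and verifies a drift condition between stopping times.
\item Kostina et al.\ \cite{KPRS} cover all $\beta<\alpha$ by zooming out with a large factor that depends on $\alpha$ and $\beta$. They dominate the state by a sequence that looks ahead to the end of the current zoom-out phase. They then control its moments by combining two tail bounds and summing over the length of that phase.
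\end{itemize}
Zooming has also been studied for deterministic disturbances \cite{LN,ZY}, where the state is bounded in terms of the supremum of the disturbance.

The converse was proved by an entropy power recursion, for $\beta=2$ in \cite{NE} and for all $\beta$ in \cite[Th.~2]{KPRS}. The latter is stated for $h(X_1)>-\infty$, where $h$ is differential entropy, with no nondegeneracy condition on the noise. In that form it fails for integer $a$. Indeed, if $Z_n\equiv0$ and $X_1$ is uniform on $[0,1)$, then the control $U_n=\lfloor aX_n\rfloor$ takes only $a$ values and keeps $X_n$ in $[0,1)$. At $M=a$, the argument in \cite{KPRS} needs the entropy powers of the $Z_n$ to have a divergent sum. The Appendix shows that Theorem~\ref{thm:con} covers that case.

The scheme we use for Theorem~\ref{thm:ach} is not new. It is Y\"uksel's quantizer, applied to every $k$-th state as described in \cite[Sec.~I]{KPRS}, with a large zoom-out factor as in \cite{KPRS}. It acts once every $k$ steps, whereas the controller constructed in \cite{KPRS} acts at most steps. Our contribution is the analysis. We take the second term of the Nair--Evans functional and keep it \emph{only when the quantizer overflows}. This truncated quantity obeys a one-step contraction of its own on every sample path. That inequality replaces both the special quantizer of \cite{NE} and the study of zoom-out phases in \cite{KPRS,Yuk,YM}. One ingredient of its proof, that a state which has just escaped is at most a multiple of the last disturbance, is familiar from the deterministic theory; see \cite[Lem.~5]{ZY}.

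Section~\ref{sec:ach} contains the whole proof of Theorem~\ref{thm:ach} and uses nothing from later sections. Section~\ref{sec:con} proves Theorem~\ref{thm:con} and confirms, for nonconstant i.i.d.\ noise, a conjecture from \cite{KPRS} on stability in probability. Section~\ref{sec:gen} carries achievability over to the other models of \cite{KPRS}.

\section{Achievable scheme}\label{sec:ach}

\subsection{The idea}

Let $M=\lfloor a\rfloor+1$. In $k$ steps the system expands by $a^k$, while the encoder can send one of $M^k\gg a^k$ words. The two parties share a guess $C$ for the size of the state. If the guess is right, one word locates the state well enough to halve the guess, with room to spare. If it is wrong, a reserved word says so, and the guess is multiplied by a large constant $P$. A wrong guess is charged $|X|^\alpha/C^{\alpha-\beta}$. Because $\alpha>\beta$, a large $P$ makes this charge fall even while the uncontrolled state grows.

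\subsection{The Algorithm}

Since $M>a\ge1$, we can fix $k$, then $A$, then $P>1$ so that
\begin{equation}
M^k-1\ge4a^k,\qquad A=a^k,\qquad P^{\alpha-\beta}=2(2A)^\alpha. \label{eq:constants}
\end{equation}
Round $j=0,1,\dots$ consists of the times $jk+1,\dots,jk+k$. During the round, the encoder sends a word of $k$ symbols describing $x_j\triangleq X_{jk+1}$. The control is zero except at the last time of the round, when the whole word has arrived and the control is $u_j$. Thus
\begin{equation}
x_{j+1}=Ax_j-u_j+w_j,\qquad w_j\triangleq\sum_{i=1}^k a^{k-i}Z_{jk+i}. \label{eq:sampled}
\end{equation}
Starting from $C_0=1$, round $j$ takes one of two forms.
\begin{enumerate}
\item \emph{Zoom in, if $|x_j|\le C_j$.} Cut $[-C_j,C_j]$ into $M^k-1$ equal cells and send the index of the cell containing $x_j$. Let $u_j$ be $A$ times the midpoint of that cell, and let $C_{j+1}=\max\{C_j/2,1\}$. By \eqref{eq:constants},
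\begin{equation}
|Ax_j-u_j|\le C_j/4\le C_{j+1}/2. \label{eq:room}
\end{equation}
\item \emph{Zoom out, if $|x_j|>C_j$.} Send the one remaining word. Let $u_j=0$ and $C_{j+1}=PC_j$.
\end{enumerate}
Both parties can compute $C_j$ from the earlier words, so the scheme has the form \eqref{eq:causal}. Note that $C_j\ge1$ for all $j$.

\subsection{Overview of the Analysis}

Define the charge of round $j$ by
\[
R_j\triangleq\frac{|x_j|^\alpha}{C_j^{\alpha-\beta}}\,\mathbf 1\{|x_j|>C_j\}.
\]
Directly from the definition and $C_j\ge1$,
\begin{equation}
C_j^\beta\le|x_j|^\beta\le R_j\le|x_j|^\alpha\qquad\text{whenever }|x_j|>C_j. \label{eq:sandwich}
\end{equation}
We will see that the noise bounds $R_j$, that $R_j$ bounds $C_j$, and that these two bound $x_j$.

\subsection{Precise Analysis}

\begin{lemma}\label{lem:main}
For every initial state, every noise sequence and every $j\ge0$,
\begin{align}
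R_{j+1}&\le\tfrac12R_j+|2w_j|^\alpha, \label{eq:R}\\
C_{j+1}^\beta&\le2^{-\beta}C_j^\beta+1+P^\beta R_j, \label{eq:C}\\
|x_j|^\beta&\le C_j^\beta+R_j. \label{eq:x}
\end{align}
\end{lemma}

\begin{proof}
Inequalities \eqref{eq:C} and \eqref{eq:x} are immediate if round $j$ zooms in, and follow from \eqref{eq:sandwich} if it zooms out.

For \eqref{eq:R}, we may assume $|x_{j+1}|>C_{j+1}$, since otherwise $R_{j+1}=0$. We may also assume $|x_{j+1}|>2|w_j|$, since otherwise $R_{j+1}\le|2w_j|^\alpha$ by \eqref{eq:sandwich}. Then \eqref{eq:sampled} gives
\[
|Ax_j-u_j|>|x_{j+1}|/2>C_{j+1}/2.
\]
By \eqref{eq:room}, round $j$ must have zoomed out. Hence $u_j=0$, $|x_{j+1}|<2A|x_j|$ and $C_{j+1}=PC_j$, so that
\[
R_{j+1}\le\frac{(2A)^\alpha}{P^{\alpha-\beta}}\,R_j=\tfrac12R_j. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
For every $\gamma>0$ we have
\begin{equation}
|y_1+\dots+y_k|^\gamma\le k^\gamma\left(|y_1|^\gamma+\dots+|y_k|^\gamma\right), \label{eq:sum}
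\end{equation}
so $\sup_j\E|w_j|^\alpha<\infty$. Also $\E R_0\le\E|X_1|^\alpha<\infty$ and $C_0=1$. Take expectations in Lemma~\ref{lem:main}. Since $\frac12<1$, \eqref{eq:R} shows that $\E R_j$ is bounded in $j$. Since $2^{-\beta}<1$, \eqref{eq:C} then shows that $\E C_j^\beta$ is bounded. By \eqref{eq:x}, so is $\E|x_j|^\beta$. Finally, every state has the form
\[
X_{jk+1+i}=a^ix_j+\sum_{l=1}^i a^{i-l}Z_{jk+l},\qquad 0\le i<k,
\]
and \eqref{eq:sum} gives $\sup_n\E|X_n|^\beta<\infty$.
\end{proof}

\section{Converse}\label{sec:con}

In this section $X_1,Z_1,Z_2,\dots$ are independent and $X_1$ has a density $f$. We follow the pattern of the entropy power recursion of \cite{NE,KPRS}, with $L^2$ norms in place of entropies. Plancherel's identity then does the work of the entropy power inequality. Write $\varphi_n$ and $\psi_n$ for the characteristic functions of $X_n$ and $Z_n$. Let $\hat p(t)=\int e^{\mathrm itx}p(x)\,dx$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$.

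\begin{lemma}\label{lem:fourier}
If $f$ is bounded, then $\|\varphi_1\|<\infty$, and every quantizer-controller with $M\le a$ bins satisfies
\begin{align}
\|\varphi_{n+1}\|^2&\le(M/a)^n\|\varphi_1\|^2, \label{eq:decay}\\
\sum_{n\ge1}\int\left(1-|\psi_n|^2\right)|\varphi_{n+1}|^2\,dt&\le\|\varphi_1\|^2. \label{eq:loss}
\end{align}
\end{lemma}

\begin{proof}
Write $S^n=(S_1,\dots,S_n)$. For $s\in[M]^n$, let $q_s$ and $p_s$ be the densities of the measures
\[
\Prob[aX_n-U_n\in\cdot\,,\ S^n=s]\qquad\text{and}\qquad\Prob[X_{n+1}\in\cdot\,,\ S^n=s].
\]
They are obtained from $p_\emptyset=f$ as follows. For $r\in[M]^{n-1}$, the value of $S_n$ splits $p_r$ into $M$ nonnegative parts, whose squares sum to at most $p_r^2$. Dilating the $m$-th part by $a$ and shifting it by the control gives $q_{rm}$, where $rm$ is $r$ followed by $m$. Therefore
\begin{equation}
\sum_{m\in[M]}\|q_{rm}\|^2\le a^{-1}\|p_r\|^2. \label{eq:split}
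\end{equation}
Next, $Z_n$ is independent of $(X_n,S^n)$, so $p_s$ is the convolution of $q_s$ with the law of $Z_n$, and $\hat p_s=\psi_n\hat q_s$. By induction, all these densities exist and are bounded and integrable, so they lie in $L^2$.

Put $D_n\triangleq M^n\sum_{s\in[M]^n}\|\hat p_s\|^2$. By Plancherel's identity, $D_0=\|\varphi_1\|^2<\infty$. Since $\varphi_{n+1}=\sum_s\hat p_s$, the Cauchy--Schwarz inequality gives, pointwise,
\begin{equation}
|\varphi_{n+1}|^2\le M^n\sum_s|\hat p_s|^2\le M^n\sum_s|\hat q_s|^2. \label{eq:cs}
\end{equation}
By \eqref{eq:split}, Plancherel's identity and \eqref{eq:cs},
\begin{align*}
\frac Ma D_{n-1}-D_n
&\ge M^n\sum_s\left(\|\hat q_s\|^2-\|\hat p_s\|^2\right)\\
&=\int\left(1-|\psi_n|^2\right)M^n\sum_s|\hat q_s|^2\,dt
\ \ge\int\left(1-|\psi_n|^2\right)|\varphi_{n+1}|^2\,dt\ \ge0.
\end{align*}
Thus $\|\varphi_{n+1}\|^2\le D_n\le(M/a)^nD_0$, which is \eqref{eq:decay}. Using $M/a\le1$ and summing over $n$ gives \eqref{eq:loss}.
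\end{proof}

To apply the lemma to a general $f$, we condition on the event $G_b\triangleq\{f(X_1)\le b\}$, whose probability tends to $1$ as $b\to\infty$. This makes the density of $X_1$ bounded and preserves both independence and the laws of the noises.

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Suppose that $M\le a$ bins achieve $\beta$-moment stability. Conditioning on $G_b$ multiplies moments by at most $1/\Prob[G_b]$, so we may assume that $f$ is bounded. By Markov's inequality the laws of the $X_n$ are tight. Since $|1-\varphi_n(t)|\le|t|L+2\Prob[|X_n|>L]$ for all $L>0$, there is $\delta\in(0,1]$ such that $|\varphi_n|\ge\frac12$ on $[-\delta,\delta]$ for every $n$.

Now \eqref{eq:decay} forces $M=a$, so $a$ is an integer. Moreover, \eqref{eq:loss} shows that the quantities
\[
\int_{-\delta}^\delta\left(1-|\psi_n|^2\right)dt
=2\delta\,\E\left[1-\frac{\sin\delta\Delta_n}{\delta\Delta_n}\right]
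\ge2c\,\delta^3\sigma_n^2
\]
are summable. Here we used $|\psi_n(t)|^2=\E\cos t\Delta_n$ and $1-\frac{\sin y}y\ge c\min\{1,y^2\}$, with an absolute constant $c>0$. This contradicts $\sum_n\sigma_n^2=\infty$.
\end{proof}

In \cite[Sec.~III]{KPRS}, a system is called \emph{stabilizable in probability} if some quantizer-controller achieves $\limsup_n\Prob[X_n\in\mathcal I]>0$ for some bounded interval $\mathcal I$. It is shown there that this requires $M\ge a$, and conjectured that it requires $M>a$. The noiseless example in the Introduction shows that some condition on the noise is needed. For nonconstant i.i.d.\ noise, the conjecture follows from Lemma~\ref{lem:fourier}.

\begin{thm}\label{thm:weak}
Let $X_1,Z_1,Z_2,\dots$ be independent, and let $X_1$ have a density. Suppose that $M<a$, or that $M=a$ and the $Z_n$ are identically distributed and not almost surely constant. Then $\Prob[X_n\in\mathcal I]\to0$ for every $M$-bin causal quantizer-controller and every bounded interval $\mathcal I$.
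\end{thm}

\begin{proof}
Since $\Prob[G_b]\to1$, we may assume that $f$ is bounded. We claim that $\sum_n|\varphi_n(t)|^2<\infty$ for almost every $t$. If $M<a$, this follows from \eqref{eq:decay}. If $M=a$, it follows from \eqref{eq:loss}, because $\psi_n=\psi_1$ and the characteristic function of a nonconstant variable has modulus less than $1$ almost everywhere. Hence $\varphi_n\to0$ almost everywhere, and dominated convergence gives
\[
\E\, e^{-X_n^2/2}=\frac1{\sqrt{2\pi}}\int\varphi_n(t)e^{-t^2/2}\,dt\longrightarrow0.
\]
The theorem follows, as $e^{-x^2/2}$ is bounded away from zero on $\mathcal I$.
\end{proof}

\section{Generalizations}\label{sec:gen}

Lemma~\ref{lem:main} uses the cells of the quantizer only through \eqref{eq:room}. This gives short proofs of the achievability statements in \cite[Sec.~IV]{KPRS}. Throughout the section, $M=\lfloor a\rfloor+1$.

\subsection{Constant-Length Time Delays}

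\begin{thm}\label{thm:delay}
Under the assumptions of Theorem~\ref{thm:ach}, $M$ bins achieve $\beta$-moment stability even if $U_n$ may depend only on $S_1,\dots,S_{n-\ell}$, for a fixed $\ell$.
\end{thm}

\begin{proof}
Choose $k$ with $M^{k-\ell}-1\ge4a^k$. Use $M^{k-\ell}-1$ cells, and send each word in the first $k-\ell$ steps of its round. The word arrives in time for $u_j$, and \eqref{eq:room} still holds.
\end{proof}

\subsection{Packet drops}

Suppose that symbols get through only at times in a deterministic set $\mathcal T$ known to both parties. As in \cite{KPRS}, call $\mathcal T$ \emph{strongly $p$-dense} if, for some $N$, any $N$ consecutive times include more than $pN$ elements of $\mathcal T$.

\begin{thm}\label{thm:drop}
Under the assumptions of Theorem~\ref{thm:ach}, $M$ bins achieve $\beta$-moment stability if $\mathcal T$ is strongly $p$-dense and $M^p>a$.
\end{thm}

\begin{proof}
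Choose a multiple $k$ of $N$ with $M^{pk}-1\ge4a^k$. Each round delivers at least $\lceil pk\rceil$ symbols, so we may use $M^{\lceil pk\rceil}-1$ cells, and \eqref{eq:room} still holds.
\end{proof}

\subsection{Dependent Noise}

Dependence needs no separate argument, because Lemma~\ref{lem:main} holds on every sample path. In particular, Theorems~\ref{thm:ach}, \ref{thm:delay} and \ref{thm:drop} cover Gaussian noise with bounded means and variances and arbitrary correlations. The bound on the spectrum of the covariance assumed in \cite{KPRS} is not required.

\subsection{Vector systems}

Let $X_n,Z_n\in\mathbb R^d$, write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and consider
\begin{equation}
X_{n+1}=\mathsf AX_n+Z_n-\mathsf BU_n. \label{eq:vector}
\end{equation}
The pair $(\mathsf A,\mathsf B)$ is \emph{stabilizable} if $\mathsf F\triangleq\mathsf A-\mathsf B\mathsf K$ has spectral radius less than $1$ for some matrix $\mathsf K$.

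\begin{thm}\label{thm:vector}
Let $(\mathsf A,\mathsf B)$ be stabilizable, and let $a=\prod_{i=1}^d\max\{1,|\lambda_i|\}$, where $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $\mathsf A$. Under the assumptions of Theorem~\ref{thm:ach}, $M=\lfloor a\rfloor+1$ bins achieve $\beta$-moment stability of \eqref{eq:vector}.
\end{thm}

\begin{proof}
Let $\mathcal B$ be the closed unit ball. Let $\mathcal N\subset\mathcal B$ be a maximal set with $|\mathsf A^k(y-y')|>\frac18$ for all distinct $y,y'\in\mathcal N$. On a real Jordan block with eigenvalue $\lambda$, the norm of $\mathsf A^k$ is $O(k^d\max\{1,|\lambda|\}^k)$. Hence $\mathsf A^k\mathcal B+\mathcal B$ has volume $O(k^{d^2}a^k)$. This set contains disjoint balls of radius $\frac1{16}$ around the points of $\mathsf A^k\mathcal N$, so $\mathcal N$ has $O(k^{d^2}a^k)$ points. Fix $k>d$ so large that $\mathcal N$ has at most $M^{k-d}-1$ points and $\|\mathsf F^k\|\le\frac18$.

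Send each word in the first $k-d$ steps of its round, and apply controls only in the last $d$ steps. Then \eqref{eq:sampled} becomes
\[
x_{j+1}=\mathsf A^kx_j-u_j+w_j,\qquad
u_j=\sum_{i=0}^{d-1}\mathsf A^i\mathsf BU_{jk+k-i},\qquad
w_j=\sum_{i=1}^k\mathsf A^{k-i}Z_{jk+i}.
\]
By the Cayley--Hamilton theorem, the controller can make $u_j$ equal to any vector in the range of
\[
\mathsf A^k-\mathsf F^k=\sum_{i=1}^k\mathsf A^{k-i}\mathsf B\mathsf K\mathsf F^{i-1}.
\]
To zoom in, the encoder names a point $y\in\mathcal N$ with $|\mathsf A^k(x_j/C_j-y)|\le\frac18$, which exists by maximality. The controller produces $u_j=C_j(\mathsf A^k-\mathsf F^k)y$, using $C_j$ times a control sequence fixed in advance for each $y$. Then $|\mathsf A^kx_j-u_j|\le C_j/4$, as in \eqref{eq:room}.

Keep the rest of the scheme, with $A=\max\{1,\|\mathsf A^k\|\}$ in the definition of $P$. The proof of Lemma~\ref{lem:main} applies with $\mathsf A^kx_j$ in place of $Ax_j$, so $\E C_j^\beta$ and $\E|x_j|^\beta$ are bounded as before. Every state in round $j$ has norm at most a constant times $|x_j|+C_j+\sum_{i=1}^k|Z_{jk+i}|$, which completes the proof.
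\end{proof}

\section{Conclusion}

When the initial state and the noise have bounded $\alpha$-th moments, $\lfloor a\rfloor+1$ bins achieve $\beta$-moment stability for any given $0<\beta<\alpha$. The proof rests on inequality \eqref{eq:R}: the charge for an overflow halves in every round, up to the $\alpha$-th power of the new noise. Under the independence, density and nondegeneracy assumptions of Theorem~\ref{thm:con}, fewer bins cannot stabilize the scalar system.

The constants in \eqref{eq:constants} were chosen to keep the proof short, and the resulting moment bounds are large. It would be interesting to know whether a similar pathwise inequality can give good bounds on the cost, or can handle channel errors that make the two parties disagree about $C_j$.

\appendix[Comparison with the entropy power condition]

Let $N(Z)=e^{2h(Z)}/(2\pi e)$ be the entropy power, with $N(Z)=0$ if $Z$ has no density. Keep the independence and density assumptions of Theorem~\ref{thm:con}, and suppose that the $N(Z_n)$ are finite with $\sum_nN(Z_n)=\infty$. We show that $M^\star_\beta\ge\lfloor a\rfloor+1$. If $M^\star_\beta=\infty$ there is nothing to prove, so fix a stabilizing quantizer-controller. By Theorem~\ref{thm:con}, it suffices to show that $N(Z_n)=O(\sigma_n^2)$ as $n\to\infty$.

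The variable $\Delta_n$ is the difference of $X_{n+1}$ and $aX_n+Z_n'-U_n$, which have the same law. Hence $\E|\Delta_n|^\beta=O(1)$. We may assume that $Z_n$ has a density, so that $0<\sigma_n\le1$. Let $g$ be the average of the centered normal density of variance $\sigma_n^2$ and the density proportional to $e^{-|x|^\beta}$. Bound $g$ from below by its first component on $[-1,1]$ and by its second elsewhere. Adding an independent variable does not decrease entropy, so Gibbs' inequality gives
\begin{align*}
h(Z_n)\le h(\Delta_n)&\le\E[-\log g(\Delta_n)]\\
&\le\Prob[|\Delta_n|\le1]\log\sigma_n
+\frac{\E[\Delta_n^2\mathbf 1\{|\Delta_n|\le1\}]}{2\sigma_n^2}+\E|\Delta_n|^\beta+O(1)\\
&\le(1-\sigma_n^2)\log\sigma_n+O(1)=\log\sigma_n+O(1).
\end{align*}
The last line uses $\log\sigma_n\le0$ and the fact that $\Prob[|\Delta_n|>1]$ and $\E[\Delta_n^2\mathbf 1\{|\Delta_n|\le1\}]$ are both at most $\sigma_n^2$. Thus $N(Z_n)=O(\sigma_n^2)$.

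\end{document}
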